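\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\dist}{dist}
\newcommand{\err}{\mathrm{err}}

\title{Super-Resolution Off the Grid: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Super-resolution asks for the locations of $k$ point sources in $\R^d$, given noisy values of their
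Fourier transform at low frequencies. For sources at distance at least $\Delta$ from one another,
Huang and Kakade gave a stable algorithm that uses random frequencies of size about $1/\Delta$. Its
cost is polynomial in $k$ and $d$ and independent of $\Delta$.

We give a short proof of their stability theorem, with the following features:
\begin{itemize}
\item One change of basis turns the noisy eigenproblem into a perturbed diagonal matrix, and one
  summation of the eigenvector equation bounds the error. No perturbation theorem for singular
  vectors or eigenvectors is used, and no condition number is estimated.
\item The bounds improve. The factor $k^5$ becomes $k^{2.5}$, and $1/\Delta$ drops out of the error.
\end{itemize}
The printed theorem is false in three extreme regimes: sources on the boundary of the cube, very
small failure probability, and very large separation. We give counterexamples and prove the
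corrected statement, with the $O((k\log k+d)^2)$ measurements that Huang and Kakade announce.
\end{abstract}

\section{Introduction}

We work in the model of Huang and Kakade \cite{HK}, which follows Cand\`es and Fernandez-Granda
\cite{CFG}. The unknown signal is
\[
  x=\sum_{j=1}^k w_j\delta_{\mu^{(j)}},\qquad \mu^{(j)}\in[-1,1]^d,\quad w_j\in\C,\quad 0<|w_j|\le1,
\]
where $k\ge2$ is known. A measurement at the frequency $s\in\R^d$ returns
\[
  \wt f(s)=f(s)+z(s),\qquad f(s)=\sum_{j=1}^k w_je^{i\pi\langle\mu^{(j)},s\rangle},
\]
where $z$ is an arbitrary function with $|z(s)|\le\epsilon_z$. Write $w_{\min}$ and $w_{\max}$ for the
extreme values of $|w_j|$, and $\Delta=\min_{j\ne l}\|\mu^{(j)}-\mu^{(l)}\|_2>0$ for the separation.

\begin{definition}[Recovery error]
The error of the estimates $\wh\mu^{(1)},\dots,\wh\mu^{(k)}$, denoted $\err$, is the minimum of
$\max_j\|\wh\mu^{(j)}-\mu^{(j)}\|_2$ over all relabelings of the estimates.
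\end{definition}

The main theorem of \cite{HK} (Theorem 3.2 in the arXiv version, whose numbering we use) says that a
tensor decomposition algorithm is stable: its error is linear in $\epsilon_z$, with a factor
polynomial in $k$ and $d$.

\subsection{This work}

We keep the algorithm, up to two small repairs described in Section~\ref{sec:alg}, and replace its
analysis.

\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]
Fix the failure probability. From $O((k\log k+d)^2)$ measurements with small enough noise, the
algorithm of Huang and Kakade finds every source to within $O(\sqrt d\,k^{2.5}\epsilon_z/w_{\min})$.
\end{theorem}

The statement printed in \cite{HK} needs three corrections. Section~\ref{sec:counter} gives a
counterexample for each.
\begin{enumerate}
\item[(a)] The algorithm reads a coordinate $\mu$ from $e^{i\pi\mu}$, which confuses $+1$ with $-1$.
  We halve the auxiliary frequencies.
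\item[(b)] The number $m$ of Gaussian frequencies cannot grow as slowly as $\sqrt{\log(1/\delta_s)}$
  in the failure probability $\delta_s$. That rate comes from \cite[Lemma 4.1]{HK}, a matrix
  Hoeffding inequality with $m^2$ in the exponent where $m$ belongs (see \cite{Tropp}). With the
  right exponent, the argument of \cite{HK} needs $m$ of order $k^2\log(k/\delta_s)$. We need
  $m\ge4k\log(k/\delta_s)$, which gives the measurement count of \cite[Theorem 1.3]{HK}.
\item[(c)] The error cannot keep decreasing like $1/\Delta$ when $\Delta$ is as large as $\sqrt d$. Our
  bound implies the printed one for $\Delta\le k^{2.5}$, and so throughout the super-resolution
  regime.
\end{enumerate}
In all other respects our hypotheses are weaker and our conclusion is stronger; see
Table~\ref{tab} and Corollary~\ref{cor}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{|c|c|c|c|}
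\hline
 & $m$ & admissible $\epsilon_z$ & $\err/\epsilon_z$\\ \hline
\cite{HK}, exponent corrected & $k^2\log\dfrac k{\delta_s}+d$
 & $\dfrac{\Delta\delta_vw_{\min}^2}{\sqrt d\,k^5}$
 & $\dfrac{\sqrt d\,k^5w_{\max}}{\Delta\delta_vw_{\min}^2}$\\[4pt] \hline
This paper & $k\log\dfrac k{\delta_s}+d$
 & $\dfrac{\Delta\delta_vw_{\min}}{\sqrt d\,k^{2.5}}$
 & $\dfrac{\sqrt d\,k^{2.5}}{\delta_vw_{\min}}$\\[4pt] \hline
\end{tabular}
\caption{The bounds up to constant factors; $\delta_s$ and $\delta_v$ are failure probabilities. The
algorithm takes $2(m+d+1)^2$ measurements.}
\label{tab}
\end{table}

\subsection{Comparison to related work}

The proof in \cite{HK} is the only one we know. It runs the algorithm on exact and on noisy data and
compares the two runs at each stage: singular vectors (by Wedin's theorem), projected slices, their
quotient, its eigenvectors, and the lifted eigenvectors. Our proof differs in three ways.
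\begin{enumerate}
\item[1)] There is no exact run. The noisy singular vectors define a left inverse of the true factor,
  and any left inverse diagonalizes the signal part of the data exactly.
\item[2)] We do not bound the distance between two eigenvectors. The eigenvector equation bounds a sum
  weighted by distances between sources, which is the quantity that the final step needs. That
  step, from the estimated factor to the locations, is left implicit in \cite{HK} and is included
  here.
\item[3)] We need only a lower bound on one singular value, and appending rows preserves such a
  bound. This removes two-sided concentration, the comparison of condition numbers in
  \cite[Lemma 3.8]{HK}, and the parameters $\epsilon_x$ and $w_{\max}$.
\end{enumerate}

\noindent{\bf Simultaneous diagonalization:}
The decomposition step is Jennrich's algorithm \cite{Harshman,LRA}. Its analysis in \cite{HK} builds
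on \cite{MR,AHK}. Other robust analyses are given in \cite{GVX}, which also uses Wedin's theorem, and
in \cite{BCMV}. As in \cite{BCMV,HK}, we locate eigenvalues with Gershgorin's disks. The idea of
measuring an eigenvalue gap relative to the distance between the corresponding points appears in
work on nearly commuting matrices by He and Kressner \cite{HeK} and by He, Kressner and Plestenjak
\cite{HKP}. Our $\gamma$ plays the role of $d(\mu)$ in the first-order bound
\cite[Theorem 4.2]{HKP}.

\smallskip\noindent{\bf Random sampling:}
The expected Gram matrix in Lemma~\ref{lem:sample} is computed as in \cite[Lemma 3.9]{HK}. The rest
of that lemma is the trace argument of Ahlswede and Winter \cite{AW}, which is very short for
rank-one projections. It is an instance of the matrix Chernoff bound \cite{Tropp}.
Lemma~\ref{lem:gap} is the random projection argument of \cite[Claim 3.7]{HK}, with the periodicity
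of the exponential taken into account.

\smallskip\noindent{\bf Later algorithms:}
Chen and Moitra \cite{CM} adapt the algorithm of \cite{HK} to obtain sharper separation thresholds
in the plane. Sparse Fourier transforms use fewer measurements as a function of $k$, but do not yield
the present theorem. The cost in \cite{JLS} is exponential in $d$, and \cite{KKLZ} uses frequencies of
norm up to order $d^{5/2}\log(k)/\Delta$.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $M^\top$, $\ol M$, $M^*$ for the
transpose, conjugate and adjoint. For a matrix $M$ with $k$ columns,
$\sigma_{\min}(M)=\min_{\|c\|=1}\|Mc\|$. The standard basis of $\R^d$ is $e_1,\dots,e_d$. Logarithms
are natural, and $\Arg$ takes values in $(-\pi,\pi]$, with $\Arg0=0$. The four textbook facts that we
use are stated at the end of the paper.

\section{Warm-up}

\subsection{The exact case: any left inverse will do}

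Take frequencies $s^{(1)},\dots,s^{(m')}$ and a shift $v$ in $\R^d$, and define
\[
  V_{n,j}=e^{i\pi\langle\mu^{(j)},s^{(n)}\rangle},\qquad
  \lambda_j=e^{i\pi\langle\mu^{(j)},v\rangle},\qquad
  \Lambda=\diag(\lambda_j),\qquad W=\diag(w_j\lambda_j).
\]
The matrices $[F_a]_{n,n'}=f(s^{(n)}+s^{(n')}+av)$, for $a=1,2$, factor as
\[
  F_1=VWV^\top,\qquad F_2=V\Lambda WV^\top .
\]
Let $L$ be any matrix with $LV=I$, and put $X=L^\top W^{-1}$. Then $WV^\top X=I$, so
\begin{equation}\label{eq:exact}
  F_1X=V,\qquad LF_1X=I,\qquad LF_2X=\Lambda .
\end{equation}
These identities hold even if $L$ depends on the noise. We will choose $L$ to match the subspace
that the algorithm computes.

\subsection{Two sources: a toy example}

This example is only motivation. Let $k=2$, and add a small number $\eta$ to the lower left entry of
$\Lambda$. The first eigenvector becomes $(1,t)$ with $t=\eta/(\lambda_1-\lambda_2)$. In place of the
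column $V_1$ we then recover the normalized mixture
\[
  \frac{V_1+tV_2}{1+t}=V_1+\frac{\eta}{1+t}\cdot\frac{V_2-V_1}{\lambda_1-\lambda_2}.
\]
When the sources are close, $\lambda_1-\lambda_2$ is small. But the low-frequency entries of
$V_2-V_1$, from which the locations are read, are small in the same proportion. So the separation
cancels from the error.

\section{Main Results}

\subsection{The algorithm}\label{sec:alg}

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
{\bf Algorithm 1} (Huang and Kakade). {\bf Input:} $k$, $R$, $m$, and access to $\wt f$.
\begin{enumerate}
\item {\bf Measure.} Draw $\mathcal S=\{s^{(1)},\dots,s^{(m)}\}$ independently from
  $\mathcal N(0,R^2I_d)$. Put $m'=m+d+1$, $s^{(m+n)}=e_n/2$ for $n\le d$, and $s^{(m')}=0$. Draw $v$
  uniformly from the sphere of radius $1/2$. For $a=1,2$, form the symmetric $m'\times m'$ matrix
  \[ [\wt F_a]_{n,n'}=\wt f(s^{(n)}+s^{(n')}+av). \]
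\item {\bf Decompose.} Let $P\Sigma P^\top$ be the symmetric SVD of $\wt F_1$, truncated to rank $k$.
  Put $E_a=P^*\wt F_a\ol P$. Compute the eigenvectors $u_1,\dots,u_k$ of $E_1E_2^{-1}$, and put
  $y^{(j)}=Pu_j$.
\item {\bf Read off.} Output $\wh\mu^{(j)}_n=\frac2\pi\Arg\big(y^{(j)}_{m+n}/y^{(j)}_{m'}\big)$ for
  $j\le k$ and $n\le d$.
\item {\bf Fit.} Output the weights $\wh w_j$ that best fit the measurements in least squares.
\end{enumerate}
\end{minipage}}
\end{center}

This combines Algorithms 1 and 2 of \cite{HK}, with the tensor written as its two slices. There are
two repairs. First, we project with $P^*$ where \cite{HK} writes $P^\top$, as complex data require.
Second, $e_n$ and $v$ are halved. This is only a change of scale: for sources in
$[-\frac12,\frac12]^d$, our result applied to $s\mapsto\wt f(2s)$ covers the unhalved algorithm.

\subsection{Guarantees}

\begin{theorem}[Stable recovery]\label{thm:main}
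Let $\delta_s,\delta_v\in(0,\frac12)$, and suppose that
\[
  m\ge\max\Big\{4k\log\frac k{\delta_s},\ d\Big\},\qquad
  R\ge\frac1{\pi\Delta}\begin{cases}\sqrt{2\log5},&d=1,\\ \sqrt{2\log(2k)},&d\ge2,\end{cases}\qquad
  \epsilon_z\le\frac{\Delta\delta_vw_{\min}}{500\sqrt d\,k^{2.5}} .
\]
Outside an event of probability at most $\delta_s$ for $\mathcal S$ and an event of probability at
most $\delta_v$ for $v$, the output of Algorithm 1 satisfies
\[
  \err\le C\,\frac{\sqrt d\,k^{2.5}}{\delta_vw_{\min}}\,\epsilon_z,\qquad C=5100 .
\]
The algorithm takes $2(m')^2$ measurements and runs in time $O((m')^3)$.
\end{theorem}

\begin{proof}
Outside the two events, Lemmas~\ref{lem:sample} and~\ref{lem:gap} give $\sigma_{\min}(V)^2\ge m/16$
and $|\lambda_j-\lambda_l|\ge\gamma\|\mu^{(j)}-\mu^{(l)}\|$, with $\gamma=\delta_v/(\sqrt d\,k^2)$.
The hypothesis on $m$ forces $m\ge12$, so $m'\le2m+1\le25m/12$. Hence
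\[
  \eta:=\frac{m'\epsilon_z}{\sigma_{\min}(V)^2w_{\min}}\le\frac{100\,\epsilon_z}{3w_{\min}}
  \le\frac{\gamma\Delta}{15\sqrt k}.
\]
Since $\sqrt d\le\sqrt k/\gamma$, Lemma~\ref{lem:stable} gives $\err\le153\sqrt k\,\eta/\gamma$,
which implies the stated bound.

As in \cite{HK}, we count an SVD or an eigendecomposition as cubic time. Forming the frequencies, and
the normal equations of Step 4 with their rank-one regressors, takes time $O((m')^2(d+k))$.
\end{proof}

\begin{corollary}[Theorem 3.2 of \cite{HK}, corrected]\label{cor}
Let $\epsilon_x,\delta_s,\delta_v\in(0,\frac12)$, $\kappa=\frac{1+2\epsilon_x}{1-2\epsilon_x}$ and
$m\ge\max\{4k\log(k/\delta_s),d\}$. Let $\pi\Delta R\ge\sqrt{2\log(1+2/\epsilon_x)}$ if $d=1$, and
$\pi\Delta R\ge\sqrt{2\log(k/\epsilon_x)}$ if $d\ge2$. With the probabilities and running time above,
\[
  \epsilon_z\le\frac{\Delta\delta_vw_{\min}^2}{100\sqrt d\,k^5}\,\kappa^{-2.5}
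  \quad\Longrightarrow\quad
  \err\le C\,\frac{\sqrt d\,k^5}{\min\{\Delta,k^{2.5}\}\,\delta_v}\,
  \frac{w_{\max}}{w_{\min}^2}\,\kappa^{2.5}\epsilon_z .
\]
\end{corollary}

\begin{proof}
Use $\epsilon_x<\frac12$, $\kappa\ge1$, $w_{\min}\le w_{\max}\le1$ and $k^{2.5}\ge5$ in
Theorem~\ref{thm:main}.
\end{proof}

The printed statement has $\Delta$ in place of $\min\{\Delta,k^{2.5}\}$, and
$\frac k{\epsilon_x}\sqrt{8\log(k/\delta_s)}$ in place of $4k\log(k/\delta_s)$. Its condition on $m$
implies ours whenever $\epsilon_x^2\log(k/\delta_s)\le\frac12$. For $\epsilon_x=0.1$, this covers all
$k/\delta_s\le e^{50}$.

\begin{remark}[The cutoff frequency]
The Gaussian frequencies have the same law as in \cite{HK}. By a union bound over their $md$
coordinates, with probability at least $1-\delta$ every measured frequency has
$\|s\|_\infty\le2R\sqrt{2\log(2md/\delta)}+2$.
\end{remark}

\subsection{Key Lemmas}

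{\bf Stability of the estimates:}
The first lemma is deterministic, and it contains the whole perturbation analysis.

\begin{lemma}\label{lem:stable}
Suppose that $\sigma=\sigma_{\min}(V)>0$, and that $\gamma>0$ satisfies
$|\lambda_j-\lambda_l|\ge\gamma\|\mu^{(j)}-\mu^{(l)}\|$ for all $j,l$. Put
$\eta=m'\epsilon_z/(\sigma^2w_{\min})$. If $\eta\le\gamma\Delta/(15\sqrt k)$, then Steps 2 and 3 of
Algorithm 1 are well defined, and
\[
  \err\le\big(120\sqrt k/\gamma+33\sqrt d\big)\,\eta .
\]
\end{lemma}

\begin{proof}
Since $\gamma\Delta\le2$ and $k\ge2$, we have $\eta\le1/10$. The matrices $Z_a=\wt F_a-F_a$ have
entries of modulus at most $\epsilon_z$, so $\|Z_a\|\le m'\epsilon_z=\eta\sigma^2w_{\min}$.

\medskip\noindent\emph{1. Change of basis.}
As $F_1$ has rank $k$, Lemma~\ref{aux:svd} gives $\|(I-PP^*)\wt F_1\|\le\|Z_1\|$, and so
$\|(I-PP^*)VWV^\top\|\le2\|Z_1\|$. The matrix $WV^\top$ has a right inverse of norm at most
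$1/(\sigma w_{\min})$. Hence $\|(I-PP^*)V\|\le2\eta\sigma\le\sigma/5$, and by Pythagoras the square
matrix $A=P^*V$ has $\sigma_{\min}(A)^2\ge\frac{24}{25}\sigma^2$. Thus $L=A^{-1}P^*$ is a left inverse
of $V$, with $\|L\|^2\le1.1/\sigma^2$. Put $X=L^\top W^{-1}$ and $N_a=LZ_aX$. By \eqref{eq:exact},
\[
  L\wt F_1X=I+N_1,\qquad L\wt F_2X=\Lambda+N_2,\qquad\|N_a\|\le1.1\eta .
\]
Both matrices are invertible, and
\[
  (I+N_1)^{-1}(\Lambda+N_2)=\Lambda+N,\qquad N=(I+N_1)^{-1}(N_2-N_1\Lambda),\qquad\|N\|\le2.5\eta .
\]
Now $X=\ol PB$ with $B=(WA^\top)^{-1}$, so $L\wt F_aX=A^{-1}E_aB$. Hence $E_1,E_2$ are invertible and
$E_2E_1^{-1}=(E_1B)(\Lambda+N)(E_1B)^{-1}$. The eigenvectors in Step 2 are therefore the vectors
$u=E_1Bc$, where $c$ is an eigenvector of $\Lambda+N$. Since $PE_1=P\Sigma=\wt F_1\ol P$, the algorithm
computes
\begin{equation}\label{eq:y}
  y=Pu=\wt F_1Xc=Vc+Z_1Xc .
\end{equation}
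Step 3 ignores scaling, so we take $\|c\|_1=1$. The rows of $Z_1$ have norm at most
$\sqrt{m'}\epsilon_z$, and $\sigma\le\sqrt{m'}$, so
\begin{equation}\label{eq:rows}
  \|Z_1Xc\|_\infty\le\frac{1.1\sqrt{m'}\,\epsilon_z}{\sigma w_{\min}}\le1.1\eta .
\end{equation}

\noindent\emph{2. Each eigenvector concentrates near its own source.}
Put $\rho=2.5\sqrt k\,\eta\le\gamma\Delta/6$. Each row of $N$ has $\ell_1$ norm at most $\rho$, and
the disks of radius $\rho$ about the $\lambda_j$ are disjoint. By Lemma~\ref{aux:gersh}, the $j$th
disk contains exactly one eigenvalue $\wh\lambda_j$ of $\Lambda+N$. Label the estimates accordingly,
fix $j$, and let $c$ be the eigenvector for $\wh\lambda_j$. For every $l$,
\[
  (\wh\lambda_j-\lambda_l)c_l=(Nc)_l\qquad\text{and}\qquad
  |\wh\lambda_j-\lambda_l|\ge\tfrac\gamma2\|\mu^{(l)}-\mu^{(j)}\| .
\]
Summing absolute values over $l$ gives the main inequality:
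\begin{equation}\label{eq:key}
  \sum_l|c_l|\,\|\mu^{(l)}-\mu^{(j)}\|\le\frac2\gamma\|Nc\|_1\le\frac{2\rho}\gamma .
\end{equation}

\noindent\emph{3. Reading off.}
By \eqref{eq:key}, $\sum_{l\ne j}|c_l|\le2\rho/(\gamma\Delta)\le\frac13$, so $|\sum_lc_l|\ge\frac13$.
The last row of $V$ consists of ones, so \eqref{eq:y} and \eqref{eq:rows} give
$|y_{m'}|\ge\frac13-0.11>\frac15$.

Let $y'=(y_{m+n})_{n\le d}$, and let $\phi_l=(e^{i\pi\mu^{(l)}_n/2})_{n\le d}$ be the corresponding
part of the $l$th column of $V$. Then $\|\phi_l-\phi_j\|\le\frac\pi2\|\mu^{(l)}-\mu^{(j)}\|$, and
\eqref{eq:y}--\eqref{eq:key} give
\[
  \|y'-y_{m'}\phi_j\|\le\sum_l|c_l|\,\|\phi_l-\phi_j\|+2.2\sqrt d\,\eta
  \le\frac{\pi\rho}\gamma+2.2\sqrt d\,\eta .
\]
Finally, $|\Arg\zeta-\theta|\le\frac{3\pi}2|\zeta-e^{i\theta}|$ for $\zeta\in\C$ and
$|\theta|\le\frac\pi2$. Indeed, the left side is at most $\arcsin|\zeta-e^{i\theta}|$ when
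$|\zeta-e^{i\theta}|<1$, and it never exceeds $\frac{3\pi}2$. Applying this in each coordinate,
\[
  \|\wh\mu^{(j)}-\mu^{(j)}\|\le3\,\|y'/y_{m'}-\phi_j\|
  \le15\Big(\frac{\pi\rho}\gamma+2.2\sqrt d\,\eta\Big)
  \le\Big(\frac{120\sqrt k}\gamma+33\sqrt d\Big)\eta .\qedhere
\]
\end{proof}

\noindent{\bf The smallest singular value of $V$:}
This is the only place where $\mathcal S$ needs to be random.

\begin{lemma}\label{lem:sample}
For $R$ as in Theorem~\ref{thm:main}, $\Pr[\sigma_{\min}(V)^2<m/16]\le ke^{-m/(4k)}$.
\end{lemma}

\begin{proof}
Let $b_1,\dots,b_m$ be the first $m$ rows of $V$. The matrix $Y=\E\,b_n^*b_n$ has entries
$\exp(-\pi^2R^2\|\mu^{(j)}-\mu^{(l)}\|^2/2)$. Put $q=\exp(-\pi^2R^2\Delta^2/2)$. For $d\ge2$, the
off-diagonal entries of a row sum to at most $kq\le\frac12$. For $d=1$ the sources lie on a line, so
the sum is at most $2\sum_{n\ge1}q^{n}\le\frac12$, as $q\le\frac15$. By Lemma~\ref{aux:gersh},
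$Y\succeq I/2$.

Each $\Pi_n=b_n^*b_n/k$ is an orthogonal projection, and $1-e^{-1}>\frac58$, so
\[
  \E\,e^{-\Pi_n}=I-(1-e^{-1})Y/k\preceq\Big(1-\frac5{16k}\Big)I .
\]
Let $T=\Pi_1+\dots+\Pi_m$. Removing one independent summand at a time with Lemma~\ref{aux:gt} gives
$\E\tr e^{-T}\le ke^{-5m/(16k)}$. Since $V^*V\succeq kT$, the event $\sigma_{\min}(V)^2<m/16$ forces
$\tr e^{-T}>e^{-m/(16k)}$. Markov's inequality finishes the proof.
\end{proof}

\noindent{\bf The eigenvalue gaps:}
This is the only place where $v$ needs to be random.

\begin{lemma}\label{lem:gap}
Let $\delta_v\in(0,\frac12)$. With probability at least $1-\delta_v$, all pairs $j,l$ satisfy
$|\lambda_j-\lambda_l|\ge\delta_v\|\mu^{(j)}-\mu^{(l)}\|/(\sqrt d\,k^2)$.
\end{lemma}

\begin{proof}
Fix $j\ne l$. Put $r=\frac12\|\mu^{(j)}-\mu^{(l)}\|\le\sqrt d$, $t=\delta_v/k^2\le\frac18$ and
$\tau=tr/\sqrt d\le t$. Then $\langle\mu^{(j)}-\mu^{(l)},v\rangle=r\xi$, where $\xi$ is distributed as
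a coordinate of a uniform unit vector, and
\[
  |\lambda_j-\lambda_l|=2|\sin(\pi r\xi/2)|\ge2\dist(r\xi,2\Z).
\]
By a union bound over the pairs, it suffices to show that $\Pr[\dist(r\xi,2\Z)<\tau]\le2t$.

For $d\le2$ we have $|r\xi|<2-\tau$, so the event is $|\xi|<t/\sqrt d$. Its probability is $0$ for
$d=1$, and $\frac2\pi\arcsin(t/\sqrt2)\le t$ for $d=2$.

For $d\ge3$, the density of $r\xi$ is unimodal and at most $\sqrt d/(2r)$ (Lemma~\ref{aux:sphere}).
Its sum over a coset of $2\Z$ is at most its maximum plus half its integral. So the probability is at
most $2\tau\big(\frac{\sqrt d}{2r}+\frac12\big)=t+\tau\le2t$.
\end{proof}

\section{Discussions}

\subsection{Why the printed statement must be corrected}\label{sec:counter}

The following examples are not part of the proof. All have $k=2$ and $\epsilon_x=\frac14$. Examples
(b) and (c) apply with or without halving, and to any estimator based on the same measurements. They
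use two signals whose transforms differ by at most $\epsilon_z$ on a set of frequencies, so that
admissible noise makes their measurements agree on that set.

\smallskip\noindent{\bf (a) The boundary.}
Let $d=1$ and $\epsilon_z=0$. The unhalved algorithm reads each location from $e^{i\pi\mu}$, so it
returns the same locations for the sources $\{0,1\}$ and $\{0,-1\}$. The printed theorem promises
zero error for both.

\smallskip\noindent{\bf (b) The failure probability.}
Let $d=1$, $\delta_v=\frac14$, $R=1/h$, and
\[
  x=\tfrac12\delta_{-2h}+\tfrac12\delta_{2h},\qquad x'=\tfrac45\delta_{-h}+\tfrac15\delta_{4h}.
\]
Their moments of orders $0$, $1$ and $2$ agree, so their transforms differ by at most some
$\epsilon_z=O(h^3)$ on $[-4,4]$. Fix $h$ so small that the printed noise condition holds for both
signals and the printed error bounds, which are $O(h^2)$, are below $h$. No output meets both bounds,
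because $4h$ is at distance $2h$ from the support of $x$.

With probability $p^m$, where $p>0$ depends only on $h$, we have $\mathcal S\subset[-1,1]$, and then
all measured frequencies lie in $[-4,4]$. For each such $\mathcal S$, recovery of one of the two
signals fails with probability at least $\frac12>\delta_v$ over $v$. The failure probability assigned
to $\mathcal S$ must therefore satisfy $2\delta_s\ge p^m$. The printed condition on $m$ allows
$\delta_s=2e^{-m^2/512}$, which violates this for large $m$. So $m$ must grow linearly in
$\log(1/\delta_s)$, as it does in Theorem~\ref{thm:main}.

\smallskip\noindent{\bf (c) Large separation.}
Let $m=d\to\infty$, $\delta_s=\delta_v=\frac1{10}$ and $R=2/\sqrt d$, and let $\mathbf 1$ be the
all-ones vector. Take $x=\delta_0+\delta_{\mathbf 1/2}$, so that $\Delta=\sqrt d/2$, and let $x'$ be
its translate by $\mathbf 1/d$. On the slab $|\langle\mathbf 1,s\rangle|\le\log d$, the transforms
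differ by at most $\epsilon_z=2\pi(\log d)/d$, which is admissible for large $d$.

For $n\le m$ we have $\langle\mathbf 1,s^{(n)}\rangle\sim\mathcal N(0,4)$, and
$\E\langle\mathbf 1,v\rangle^2\le1$. So all measured frequencies lie in the slab with probability
tending to $1$. The printed theorem promises error $O((\log d)/d)$ for both signals at once with
probability at least $0.6$. This is impossible, since their sources are $1/\sqrt d$ apart.

\subsection{Open problems}

Example (b) settles the dependence of $m$ on $\delta_s$, but not its dependence on $k$. For fixed
$\delta_s$ and $\epsilon_x$, the printed threshold has order $k\sqrt{\log k}$, while ours has order
$k\log k$. We neither prove nor refute stable recovery at the smaller size, and the argument of
\cite{HK} does not reach it either. We also do not know whether the noise tolerance of this
algorithm must be proportional to $\Delta$.

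\section*{Auxiliary lemmas}

\begin{lemma}[Symmetric SVD; see \cite{HJ}]\label{aux:svd}
Every complex symmetric matrix can be written as $M=U\diag(\sigma_1,\sigma_2,\dots)U^\top$, with $U$
unitary and $\sigma_1\ge\sigma_2\ge\dots\ge0$. Let $P$ consist of the first $k$ columns of $U$, and let
$\Sigma=\diag(\sigma_1,\dots,\sigma_k)$. Then $M\ol P=P\Sigma$, and
$\|(I-PP^*)M\|=\sigma_{k+1}\le\|M-M'\|$ for every $M'$ of rank at most $k$.
\end{lemma}

\begin{lemma}[Gershgorin; see \cite{HJ}]\label{aux:gersh}
Every eigenvalue of a square matrix $M$ lies in one of the disks
$|\zeta-M_{j,j}|\le\sum_{l\ne j}|M_{j,l}|$. If these disks are pairwise disjoint, each contains exactly
one eigenvalue, counted with multiplicity.
\end{lemma}

\begin{lemma}[Golden--Thompson; see \cite{Bhatia}]\label{aux:gt}
Hermitian matrices $H,K$ satisfy $\tr e^{H+K}\le\tr(e^He^K)$.
\end{lemma}

\begin{lemma}[A coordinate on the sphere]\label{aux:sphere}
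For $d\ge3$, a coordinate of a uniform unit vector in $\R^d$ has a unimodal density bounded by
$\sqrt d/2$.
\end{lemma}

\begin{proof}
The density is $c_d(1-\xi^2)^{(d-3)/2}$ on $[-1,1]$, where
$c_d=\Gamma(\frac d2)/\big(\sqrt\pi\,\Gamma(\frac{d-1}2)\big)$. Log-convexity gives
$\Gamma(t+\frac12)\le\sqrt t\,\Gamma(t)$, so $c_d\le\sqrt{d/(2\pi)}$.
\end{proof}

\end{document}
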